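# Conditional Lower Bounds for Mining Optimal Geometric Subtiles

Claude

*Autonomous unpublished manuscript*

### by Encoding Triangles with Tiles

**Abstract.** Tatti and Vreeken showed that the MDL-optimal subtile of an $N$-by-$M$ binary dataset, $N\le M$, can be found in $O(N^2M)$ time. We study how far this can be improved by combinatorial algorithms, assuming the Boolean matrix multiplication hypothesis for such algorithms.

For $M=N^\mu$ with $\mu\ge2$, we show that the running time is optimal up to a factor $N^{o(1)}$. For square data we prove a bound of $N^{11/4-o(1)}$. Both bounds already hold for deciding whether any tile compresses the data at all.

We also determine the cost of approximation. We give a deterministic algorithm that finds a subtile of the root with at least $1-\epsilon$ times the optimal likelihood gain in $\tilde O(NM/\epsilon)$ time. Under the same hypothesis, no combinatorial algorithm is polynomially faster when $1/\epsilon$ is a power of $N$ not exceeding $\min(N,(NM)^{1/3})$.

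## 1 Introduction

A tile tree summarises ordered binary data by nested rectangles, each denser or sparser than its parent. Such trees are easy to read but expensive to find. The Stijl algorithm of Tatti and Vreeken [13] grows a tree by repeatedly adding the subtile that shortens the description of the data the most. Their main result is the procedure FindTile, which finds this subtile in $\Theta(NM\min(N,M))$ time, where exhaustive search needs $\Theta(N^2M^2)$ [9].

Reading the data takes only $NM$ steps, and we ask whether the remaining factor is necessary. We consider combinatorial algorithms, that is, those that avoid the algebraic techniques behind fast matrix multiplication. FindTile is one of them. We assume the standard hypothesis that such algorithms cannot detect a triangle in a graph in truly subcubic time. For $N\le M$ polynomially related, we show that merely deciding whether Stijl adds a first tile then takes time

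$$NM\cdot\min\bigl(N,\;N^{1/2}M^{1/4}\bigr)\cdot N^{-o(1)} .$$

Hence FindTile is essentially optimal when $M\ge N^2$. On square data its exponent can be lowered by at most $1/4$. The hard inputs are plain 0–1 matrices with density $1/2$, and the parent tile is the root.

We then allow a relative error $\epsilon$ in the likelihood gain. For subtiles of the root, $\tilde O(NM/\epsilon)$ time suffices. Under the same hypothesis this is optimal for combinatorial algorithms, on square data too, when $1/\epsilon$ is a power of $N$ not exceeding $\min(N,(NM)^{1/3})$.

Lower bounds are known for finding the rectangle of maximum *sum* [5], but they do not carry over. The MDL score of a tile depends nonlinearly on its area. If we encode edges by small fluctuations, as is done for sums, then tiny tiles win. If we plant a dense tile to prevent this, then its shape decides the optimum and the edges no longer matter. We need data on which a very large family of tiles have almost exactly the same score, and we obtain it from the equality case of the Cauchy–Schwarz inequality.

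Section 2 recalls the score, and Section 3 states the results. We give the reduction in Section 4 and the approximation algorithm in Section 5. Related work, discussion and conclusions follow. The proofs of Lemmata 1, 3, 6 and 7 are in Appendix A.

## 2 Scoring Subtiles

We first write the score of [13] in a convenient form, and then state the problems and the hypothesis.

**Notation.** A dataset $D$ is an $N$-by-$M$ binary matrix with $V=NM$ cells, of which a fraction $\rho\in(0,1)$ are ones. It is *balanced* if $\rho=1/2$. A *tile* $R=(a,b]\times(c,d]$ consists of rows $a+1,\dots,b$ and columns $c+1,\dots,d$. We write $|R|$ for its area and set $B(R)=\min(|R|,V-|R|)$.

The *excess* $\Delta(R)$ is the number of ones in $R$ minus $\rho|R|$. For a function $F$ of two variables, let

$$F[R]=F(b,d)-F(a,d)-F(b,c)+F(a,c).$$

If $S(x,y)$ denotes the excess of $(0,x]\times(0,y]$, then $\Delta(R)=S[R]$. The notation $\tilde O$ hides polylogarithmic factors. As in [13], evaluating a score counts as one step.

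**Gain and price.** We measure description lengths in nats. By Proposition 1 of [13], adding $R$ to the tree that consists of the root alone changes the total length by $\ell-g(R)$. Here the *price* $\ell=\ln(4V^5)$ is the $2+5\log_2V$ bits needed to describe the tile. The *gain* is

$$g(R)=\sum_{i=1}^4E_i\,\chi\bigl(\pm\Delta(R)/E_i\bigr),\qquad \chi(z)=(1+z)\ln(1+z)-z. \tag{1}$$

With $A=|R|$, the expected counts $E_i$ are $\rho A$, $(1-\rho)A$, $\rho(V-A)$ and $(1-\rho)(V-A)$, and the signs are $+,-,-,+$. The root itself has gain $0$.

Define the concave function $\sigma(A)=\sqrt{A(1-A/V)}$. We have $z^2\le\chi(z)+\chi(-z)\le z^2+z^4/2$ for $|z|\le1$. So for balanced data and any tile other than the root,

$$\frac{2\Delta^2}{\sigma^2}\;\le\;g\;\le\;\frac{2\Delta^2}{\sigma^2}\Bigl(1+\frac{2\Delta^2}{B^2}\Bigr),\qquad \frac B2\le\sigma^2\le B,\qquad|\Delta|\le\frac B2. \tag{2}$$

**Problem 1 (Compressing Subtile).** Given $D$, decide whether some tile $R$ has $g(R)>\ell$.

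Stijl returns the trivial tree exactly when the answer is no. Any algorithm for the Minimal Subtile problem of [13] solves Problem 1. So does any algorithm that approximates the best net saving $g-\ell$ within a positive factor.

**Problem 2 (Approximate Subtile).** Given $D$ and $0<\epsilon<1/2$, find a tile $R$ with $g(R)\ge(1-\epsilon)\max_{R'}g(R')$.

**The hypothesis.** The *BMM hypothesis* states that for no $\gamma>0$ can a combinatorial algorithm detect a triangle in an $n$-vertex graph in $O(n^{3-\gamma})$ time. It is equivalent to the same statement for Boolean matrix multiplication [14]. As usual, "combinatorial" has no formal definition. The formal content of our lower bounds is an explicit reduction, which only writes down datasets and is combinatorial in any sense of the word.

## 3 Bounding the Time to Find a Tile

We now state our results. In the first two, $\mu\ge1$ and $\gamma>0$ are rational constants and $M=\lceil N^\mu\rceil$.

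**Proposition 1.** *Let $h=\min(N,N^{1/2}M^{1/4})$. Under the BMM hypothesis, no combinatorial algorithm solves Problem 1 on balanced $N$-by-$M$ datasets in $O(NMh\cdot N^{-\gamma})$ time.*

For $\mu\ge2$ we have $h=N$, which matches FindTile. For $\mu=1$ we have $NMh=N^{11/4}$.

**Proposition 2.** *Let $\epsilon=N^{-\beta}$, for a rational constant $0<\beta\le\min(1,(1+\mu)/3)$. Under the BMM hypothesis, no combinatorial algorithm solves Problem 2 on balanced $N$-by-$M$ datasets in $O(NM\epsilon^{-1}\cdot N^{-\gamma})$ time.*

**Proposition 3.** *A deterministic combinatorial algorithm solves Problem 2, for every shape and density, in $O(NM\epsilon^{-1}\log(1/\epsilon)\log^2(NM))$ time.*

For $\mu\ge2$ these results and FindTile give the whole trade-off. For every $\beta>0$, the combinatorial complexity of Problem 2 is conditionally $NM\min(N,1/\epsilon)$, up to factors $N^{o(1)}$.

Both lower bounds follow from one unconditional statement. Put $\kappa=\sqrt{\ell/2}$, and fix an integer $\lambda$ with $\kappa\le\lambda\le2\kappa$. Note that $\lambda=\Theta(\sqrt{\log V})$.

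**Proposition 4.** *Let $N\le M$, with $N$ divisible by $4$ and $V$ sufficiently large. Let $1\le r\le w$ be integers such that $m=\lambda^4w^2$ satisfies*

$$8\lambda m\le N\qquad\text{and}\qquad\lambda^2mr^4\le V. \tag{3}$$

*From a graph with $n\ge w^2$ vertices we can construct $O\bigl(1+n^3\log^5V/(Vwr)\bigr)$ balanced $N$-by-$M$ datasets, each in $\tilde O(V)$ time, with the following properties.*

1. *If the graph has a triangle, then some dataset has a tile of gain at least $\bigl(1+\frac{2}{\lambda m}\bigr)\ell$.*
2. *If it has none, then every tile of every dataset has gain less than $\ell$.*

*Proof (of Propositions 1 and 2).* Given an $n$-vertex graph, choose $N$ divisible by $4$ such that $V=\Theta(n)$.

For Proposition 1, take $w=\lfloor\sqrt{N/(8\lambda^5)}\rfloor$ and $r=\min(w,\lfloor(M/\lambda)^{1/4}\rfloor)$. Then (3) holds, and $wr$ equals $h$ up to polylogarithmic factors. We run the supposed algorithm on each of the $\tilde O(n^3/(Vh))$ datasets. This detects a triangle in $\tilde O(n^3/N^\gamma+n^3/h)$ time. Since $h\ge N^{3/4}$ and $N=\Theta(n^{1/(1+\mu)})$, this is truly subcubic.

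For Proposition 2, take $r=w=\lfloor(8\lambda^5\epsilon)^{-1/2}\rfloor$. Then $8\lambda m\le1/\epsilon\le N$ and $\lambda^2mr^4=m^3/\lambda^6\le\epsilon^{-3}\le V$, so (3) holds. If there is a triangle, then on some dataset the supposed algorithm returns a tile of gain at least $(1-\epsilon)(1+16\epsilon)\ell\ge(1+\epsilon)\ell$. Otherwise all gains are below $\ell$. There are $\tilde O(n^3\epsilon/V)$ datasets, so we detect a triangle in $\tilde O(n^3/N^\gamma+n^3\epsilon)$ time. ∎

## 4 Encoding Graphs with Tiles

In this section we prove Proposition 4. Asymptotic notation refers to $V\to\infty$ and is uniform in all other parameters. Note that $\kappa\to\infty$, that $m\ge\lambda^4$, and that $m^2=o(V)$ by (3).

By (2), a large tile compresses balanced data roughly when $|\Delta(R)|>\kappa\sigma(|R|)$. We build data on which no tile exceeds this threshold by more than a constant, while very many tiles come close to it. The edges of the graph then decide whether one of them crosses it.

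**Making many tiles tie.** Consider a rectangle $R=(-x_1,x_2]\times(-y_1,y_2]$ around the origin. If $V$ were infinite, we would have $\sigma(|R|)=\sqrt{|R|}$, and

$$\sqrt{x_1y_1}+\sqrt{x_2y_2}\le\sqrt{(x_1+x_2)(y_1+y_2)}=\sqrt{|R|}.$$

The left side is a sum of terms that each depend on one corner, so we can use it as an excess. Equality holds whenever $x_1/x_2=y_1/y_2$, which leaves three of the four sides free.

For finite $V$ we need a correction. Let $\alpha(A)=\sqrt V\arcsin\sqrt{A/V}$, and define

$$\Psi(x,y)=\tfrac14\bigl(\alpha(4|xy|)+\operatorname{sgn}(xy)\,\sigma(4|xy|)\bigr).$$

**Lemma 1.** *(a) Let $R=(-x_1,x_2]\times(-y_1,y_2]$, where each of $x_1,x_2,y_1,y_2$ is $(1+o(1))m$. Put $s=\frac12\ln\frac{x_1y_1}{x_2y_2}$ and $t=\frac12\ln\frac{x_1y_2}{x_2y_1}$. Then*

$$\sigma(|R|)-\Psi[R]=(1+o(1))\Bigl(\frac{mt^2}4+\frac{m^3s^4}{16V}\Bigr).$$

*(b) There is a constant $C$ such that, for all $x,x',y,y'\in\{0\}\cup\pm[m/2,2m]$,*

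$$|\Psi(x,y)-\Psi(x',y)-\Psi(x,y')+\Psi(x',y')|\le C\,|x-x'|\,|y-y'|/m.$$

**From functions to data.** A *grid* is a set of row lines in $\{0,\dots,N\}$ and a set of column lines in $\{0,\dots,M\}$, both including the boundary. A *grid tile* is a tile whose sides lie on grid lines. A *grid cell* is a grid tile between consecutive lines. A *grid function* is specified at the grid points, vanishes on the boundary, and is extended bilinearly to each grid cell.

The next two lemmata show that it is enough to control grid tiles, and that a grid function can be turned into binary data.

**Lemma 2.** *Let $F$ be a grid function and $k\ge0$. If $|F[R]|\le k\,\sigma(|R|)$ for all grid tiles, then this holds for all tiles.*

*Proof.* Fix $c$ and $d$, and confine each of $a\le b$ to a closed gap between consecutive row lines. The pair $(a,b)$ then ranges over a rectangle or a triangle whose vertices are pairs of row lines. On this set $F[R]$ is affine and $\sigma((b-a)(d-c))$ is concave. Hence $|F[R]|-k\sigma(|R|)$ is convex and attains its maximum at a vertex. Now fix that vertex and argue in the same way for $(c,d)$. We arrive at a grid tile or at an empty rectangle, and in both cases the value is at most $0$. ∎

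**Lemma 3.** *Assume that all row lines are multiples of $4$, and that a grid function $F$ satisfies $|F[R]|\le|R|/4$ for each grid cell $R$. Then $O(V)$ arithmetic operations suffice to compute a balanced dataset with $|\Delta(R)-F[R]|\le4$ for every tile $R$.*

**The construction.** Place *row centres* at $(2p+1)\cdot4\lambda m$, for $0\le p<\lfloor N/(8\lambda m)\rfloor$, and place *column centres* likewise. A *gadget* is a pair of a row centre and a column centre. There are at least $V/(16\lambda m)^2$ gadgets.

A *label* is a pair of integers $(i,i')$ with $|i|\le2w$ and $0\le i'<w$. Its *offset* is a multiple of $4$ within distance $4$ of

$$m\exp\bigl(i/\sqrt m+\lambda i'/m\bigr).$$

Recall that $w=\sqrt m/\lambda^2$. All the exponents are therefore $o(1)$, and any two differ by at least $\lambda/m$. So all offsets are $(1+o(1))m$, and any two differ by at least $\lambda/2$. Moreover, the offset $x$ of the label $(i,i')$ satisfies

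$$\sqrt m\,\ln(x/m)=i+O(1/\lambda). \tag{4}$$

Our grid consists of the boundary and of all lines at a centre plus or minus an offset. For a line $x$, let $\tilde x$ be its signed displacement from its centre, with $\tilde x=0$ on the boundary.

Every interior grid point belongs to exactly one gadget, and we will declare it either *marked* or *unmarked*. Its *bonus* is $3$ if it is marked, and $-W$ otherwise, where $W=\sqrt\lambda$. We define the grid function $F$ at an interior grid point to be an integer within distance $1$ of

$$\kappa\Psi(\tilde x,\tilde y)+\operatorname{sgn}(\tilde x\tilde y)\cdot\mathrm{bonus}(x,y).$$

All real numbers involved are needed only to $O(\log V)$ bits. Let $F_0$ be the grid function with values $\kappa\Psi(\tilde x,\tilde y)$. Then $|F-F_0|\le W+1$ everywhere.

Call an interval between two grid lines *central* if its ends lie on opposite sides of the same centre and belong to that centre. A grid tile is *central* if both of its intervals are.

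**Lemma 4.** *The following hold for any marking.*

*(a) $F$ satisfies the assumptions of Lemma 3.*

*(b) $|F_0[R]|\le C\kappa B(R)/m$ for every tile $R$.*

*(c) $|F[R]|\le\kappa\sigma(|R|)/2$ for every grid tile $R$ that is not central.*

*Proof.* Consider a row interval $(a,b]$ between grid lines. Write $X^\circ=\min(b-a,\,N-b+a)$ and $\xi=|\tilde b-\tilde a|$. There are four cases.

- If the interval is central, then $\xi=X^\circ=(2+o(1))m$.
- If both ends belong to one centre and lie on the same side of it, then $\xi=X^\circ=o(m)$.
- If the interval is $(0,N]$, then $\xi=0$.
- Otherwise $\xi\le3m$ and $X^\circ\ge3\lambda m$. Indeed, every interior line is at least $3\lambda m$ away from the boundary and from the lines of all other centres.

Thus always $\xi\le X^\circ$ and $\xi=O(\sqrt{mX^\circ})$, and $\xi=o(\sqrt{mX^\circ})$ unless the interval is central. The same holds for column intervals, with the corresponding quantities $Y^\circ$ and $\xi'$. By Lemma 1(b), every grid tile has $|F_0[R]|\le C\kappa\xi\xi'/m$.

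In particular, on each grid cell $F_0$ has a constant mixed derivative of absolute value at most $C\kappa/m$. Its integral over the whole dataset is $0$. Integrating over $R$, or over the complement of $R$, gives (b).

A grid cell has area at least $\lambda^2/4$. It therefore has $|F[R]|\le C\kappa|R|/m+4(W+1)=o(|R|)$, which gives (a).

For (c), the root has $F[R]=0$. Any other grid tile has $B(R)\ge\max(1,X^\circ Y^\circ)$. If it is not central, then

$$|F[R]|\le o\bigl(\kappa\sqrt{B(R)}\bigr)+4(W+1)=o\bigl(\kappa\sigma(|R|)\bigr).\qquad∎$$

Let $D$ be the dataset that Lemma 3 produces from $F$. Relative to its gadget, a central tile has the form $(-x_1,x_2]\times(-y_1,y_2]$. We denote the labels of $x_1,x_2,y_1,y_2$ by $(i_1,i_1')$, $(i_2,i_2')$, $(j_1,j_1')$, $(j_2,j_2')$. We call the tile *aligned* if

$$i_1-i_2=j_1-j_2 .$$

**Lemma 5.** *(a) If an aligned tile with $|i_1-i_2|<r$ has four marked corners, then its gain in $D$ is at least $(1+\frac2{\lambda m})\ell$.*

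*(b) If no aligned tile has four marked corners, then every tile of $D$ has gain less than $\ell$.*

*Proof.* We write $\sigma$ for $\sigma(|R|)$. Let $R$ be central, so that $\sigma=(2+o(1))m$. The factor $\operatorname{sgn}(\tilde x\tilde y)$ at each corner agrees with the sign of that corner in $F[R]$. Hence, up to an error of at most $4$,

$$F[R]=\kappa\sigma-\mathrm{loss}(R)+(\text{sum of the four bonuses}), \tag{5}$$

where $\mathrm{loss}(R)$ is $\kappa$ times the non-negative quantity of Lemma 1(a). By (4),

$$2\sqrt m\,s=(i_1-i_2)+(j_1-j_2)+O(1/\lambda),\qquad 2\sqrt m\,t=(i_1-i_2)-(j_1-j_2)+O(1/\lambda).$$

(a) Here $mt^2=O(\lambda^{-2})$. By (3), we also have $m^3s^4/V=O(mr^4/V)=O(\lambda^{-2})$. So the loss is $O(1/\lambda)$, and in particular at most $1$. From (5) and Lemma 3 we get

$$\Delta(R)\ge\kappa\sigma-1+12-4-4=\kappa\sigma+3.$$

As $\sigma\le3m$ and $\ell=2\kappa^2$, (2) gives $g(R)\ge2(\kappa+1/m)^2\ge(1+\frac2{\lambda m})\ell$.

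(b) Let $R$ be central. If it has an unmarked corner, then $F[R]\le\kappa\sigma-W+13$. If it is not aligned, then $mt^2\ge1/4-o(1)$, so the loss is at least $\kappa/17$ and $F[R]\le\kappa\sigma-\kappa/17+16$. In both cases $F[R]\le\kappa\sigma-W/2$. Since $s,t=o(1)$, the loss is $o(\kappa m)$, and so $F[R]>0$. We conclude that

$$|F[R]|\le\Bigl(\kappa-\frac W{6m}\Bigr)\sigma. \tag{6}$$

By Lemma 4(c), inequality (6) also holds for the other grid tiles. By Lemma 2, it holds for all tiles.

Now let $R$ be any tile other than the root, and let $B=B(R)$. Assume first that $B\le m^2/(8C)^2$. Lemma 4(b) gives $|F_0[R]|\le\kappa\sqrt B/8\le\kappa\sigma/4$. Since $\sigma\ge1/\sqrt2$ and $W=o(\kappa)$,

$$|\Delta(R)|\le\kappa\sigma/4+4(W+1)+4\le\kappa\sigma/2.$$

Then (2) yields $g(R)\le\frac34\kappa^2<\ell$.

Assume next that $B>m^2/(8C)^2$, so that $\sigma=\Omega(m)$. As $W\to\infty$, the slack in (6) absorbs the error of Lemma 3, and $|\Delta(R)|\le(\kappa-1/m)\sigma$. By (2),

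$$g(R)\le\ell\Bigl(1-\frac1{\kappa m}\Bigr)\Bigl(1+O\Bigl(\frac{\kappa^2}{m^2}\Bigr)\Bigr)<\ell,$$

where the last step uses $m\ge\kappa^4$. ∎

It remains to choose the marks so that aligned tiles with four marked corners correspond to triangles.

*Proof (of Proposition 4).* Split the vertices into $\lceil n/w^2\rceil$ groups of size at most $w^2$. Within each group, give the vertices distinct *names* from $\{0,\dots,w-1\}^2$. A *task* consists of three groups $U_1,U_2,U_3$, not necessarily distinct, and a multiple $\theta$ of $r$ with $|\theta|\le2w$. There are $O(n^3/(w^5r))$ tasks.

We assign each task to a gadget of its own, and leave unused gadgets unmarked. A dataset holds $\Omega(V/(\lambda^{10}w^4))$ gadgets, which gives the stated number of datasets. Within the gadget of a task, we mark as follows.

| Point | Marked if and only if |
|---|---|
| $(-x_1,\,y_2)$ | $(i_1,i_1')$ names some $u\in U_1$, $(j_2,j_2')$ names some $v\in U_2$, and $uv$ is an edge |
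| $(-x_1,\,-y_1)$ | $(i_1,i_1')$ names some $u\in U_1$, $(j_1-i_1-\theta,\,j_1')$ names some $z\in U_3$, and $uz$ is an edge |
| $(x_2,\,y_2)$ | $(j_2,j_2')$ names some $v\in U_2$, $(j_2-i_2-\theta,\,i_2')$ names some $z'\in U_3$, and $vz'$ is an edge |
| $(x_2,\,-y_1)$ | $i_2'=j_1'$ |

Each rule involves only the two labels of the point in question. So a dataset takes $\tilde O(V)$ time to build from the adjacency matrix.

Suppose that an aligned tile has four marked corners. Alignment gives $j_1-i_1=j_2-i_2$, and the last rule gives $j_1'=i_2'$. Hence $z=z'$, and $uvz$ is a triangle. For a triangle-free graph, Lemma 5(b) therefore applies to every dataset.

Conversely, let $u\in U_1$, $v\in U_2$ and $z\in U_3$ form a triangle, with names $(i_1,i_1')$, $(j_2,j_2')$ and $(k,k')$. Choose the multiple $\theta$ of $r$ for which $q=i_1+k+\theta-j_2$ lies in $[0,r)$. Then $|\theta|\le2w$. In the gadget of this task, choose the two remaining labels

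$$(i_2,i_2')=(i_1-q,\,k'),\qquad(j_1,j_1')=(j_2+q,\,k').$$

Both are valid labels. We have $i_1-i_2=j_1-j_2=q$ and $j_1-i_1-\theta=j_2-i_2-\theta=k$. So the tile is aligned and all its corners are marked, and Lemma 5(a) applies. ∎

## 5 Finding a Nearly Optimal Tile

In this section we prove Proposition 3, which shows that Proposition 2 is tight. We use the Scan procedure of [13, Section 4] in the following form. Given $S$, two columns $c<d$ and a sorted set of $k$ row positions, two calls to Scan find in $O(k)$ time the tile $(a,b]\times(c,d]$ of largest gain with $a$ and $b$ in the set. Our goal is to pass only about $1/\epsilon$ positions to each call.

Exchanging ones and zeroes does not change any gain, so assume that $\rho\le1/2$. Let $R^*$ be an optimal tile, and write $H=|\Delta(R^*)|$ and $B^*=B(R^*)$. Both are positive, since a single cell has positive gain. We need two lemmata. The first says that tiles smaller than the optimum have small excess, and the second says that the gain is stable.

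**Lemma 6.** *Every tile with $|R|\le B^*$ has $|\Delta(R)|=O(H)$. If $K\ge1$, $H\le\rho B^*/K$ and $|R|\le B^*/K^2$, then $|\Delta(R)|=O(H/K)$.*

**Lemma 7.** *Let $0<\delta\le1/4$. Assume that $\Delta(R)/\Delta(R^*)\ge1-\delta$, and that $|R|$ differs from $|R^*|$ by at most $\delta B^*$. Then $g(R)\ge(1-O(\delta\log(1/\delta)))\,g(R^*)$.*

**Windows.** A row interval $(a,b]$ has *scale* $P$, a power of two, if

$$P\le\max\bigl(1,\min(b-a,\,N-b+a)\bigr)<2P.$$

For each $P$, cut the positions $0,\dots,N$ into segments of $P$ consecutive positions, the last possibly shorter. An interval of scale $P$ has either $b-a<2P$, or both $a<2P$ and $b>N-2P$. So only $O(N/P)$ pairs of segments $(I_1,I_2)$ can contain its ends.

We treat columns in the same way, with scales $Q$ and pairs $(J_1,J_2)$. A *window* is a choice of $(I_1,I_2,J_1,J_2)$. There are $O(\log^2V)$ pairs of scales, each with $O(V/(PQ))$ windows.

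**The algorithm.** Let $K$ be a power of two that is a sufficiently large constant multiple of $\epsilon^{-1}\log(1/\epsilon)$, up to rounding. We compute $S$, process every window as follows, and return the best tile seen. We assume that $P\ge Q$, and otherwise exchange the roles of rows and columns for that window.

1. If $P\le K$, run Scan on $I_1\cup I_2$ for all $c\in J_1$ and $d\in J_2$ with $c<d$, and skip the remaining steps.
2. Cut each of $I_1$ and $I_2$ into at most $K$ *blocks* of at most $P/K$ consecutive positions.
3. For each block $I$ and each $J\in\{J_1,J_2\}$, consider the *strip* $(\min I,\max I]\times(\min J,\max J]$. Partition $J$ into $O(K)$ *classes* of consecutive positions. Do so in such a way that, between any two positions of a class, the strip has at most $Q/K$ columns and at most a fraction $1/K$ of its ones. It suffices to cut at the $K$-quantiles of both counts.
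4. For each block $I$, and each of its classes in $J_1$ and in $J_2$, with first positions $\bar c$ and $\bar d$, record a minimiser and a maximiser of $S(x,\bar d)-S(x,\bar c)$ over $x\in I$.
5. For all $c\in J_1$ and $d\in J_2$ with $c<d$, collect from every block the two positions recorded for the classes of $c$ and $d$. Run Scan on these at most $4K$ positions.

*Proof (of Proposition 3).* Step 1 takes $O(PQ^2)$ time with $Q\le K$. Step 3 takes $O(KQ)$ time, Step 4 takes $O(P\min(Q,K)^2)$, and Step 5 takes $O(Q^2K)$. Each of these is $O(PQK)$. Summing over the windows gives $O(VK\log^2V)$.

Consider the window of $R^*=(a,b]\times(c,d]$. If $P\le K$, then Step 1 finds an optimal tile. Otherwise $P\le\min(b-a,\,N-b+a)$ and $Q\le d-c$. It follows that

$$PQ\le P(d-c)\le B^*.$$

We claim that any tile $R$ that lies in a strip, between two positions of one class, has $|\Delta(R)|=O(H/K)$. Such a tile has area at most $PQ/K^2\le B^*/K^2$. If $H\le\rho B^*/K$, the claim is Lemma 6. Otherwise $\rho|R|\le H/K$. The strip has area at most $B^*/K$, so by Lemma 6 it contains at most $\rho B^*/K+O(H)=O(H)$ ones. Hence $R$ contains $O(H/K)$ ones, and the claim follows.

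Let $f(x)=S(x,d)-S(x,c)$. For a block, let $\bar f$ be the function that Step 4 optimises for the classes of $c$ and $d$. If $x$ and $x'$ lie in this block, then $f(x)-f(x')$ and $\bar f(x)-\bar f(x')$ differ by a signed sum of two excesses covered by the claim. So the recorded positions minimise and maximise $f$ over the block up to an error of $O(H/K)$.

Assume that $\Delta(R^*)>0$. The other case is symmetric. Let $a'$ be the recorded minimiser in the block of $a$, and let $b'$ be the recorded maximiser in the block of $b$. Each end has moved by less than $P/K$, so $a'<b'$. The tile $(a',b']\times(c,d]$ has excess at least $H-O(H/K)$, and its area differs from $|R^*|$ by at most $2P(d-c)/K\le2B^*/K$.

By Lemma 7, its gain is at least $(1-O(K^{-1}\log K))\,g(R^*)\ge(1-\epsilon)g(R^*)$. Step 5 finds a tile that is at least as good. ∎

## 6 Related Work

Hierarchical geometric tiles are due to Gionis et al. [9]. The MDL score and the exact algorithm that we analyse are due to Tatti and Vreeken [13]. We are not aware of an earlier superlinear lower bound for this problem.

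The closest work is that of Backurs et al. [5]. They reduce weighted triangle problems to finding the subarray of maximum sum, and note that their bounds adapt to weights $\pm1$ for combinatorial algorithms. From them we take the idea of storing adjacency matrices, and one equality test, in the prefix sums at the four corners of a rectangle. Splitting a graph into triples of groups is also standard [14]. Our contribution is to handle a score that is nonlinear in the area, through the profile $\Psi$, the two-part labels, and the control of all unintended tiles. Lemma 3 is an elementary instance of matrix rounding with small errors on intervals; see Doerr et al. [8].

For maximum sums, fast matrix multiplication gives truly subcubic algorithms, first for small entries [15] and recently for polynomially bounded ones [3]. The latter work refutes the APSP hypothesis, on which the planar weighted bounds of [5, 11] were based. Its methods are algebraic. The fastest combinatorial algorithms for triangle detection save only subpolynomial factors [1, 7], which is consistent with the hypothesis that we use.

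The gain (1) is the two-sided Bernoulli scan statistic of Kulldorff [10], so our results also apply to computing that statistic over the rectangles of a grid. Agarwal et al. [2] and Matheny and Phillips [11] approximate normalised statistics of this kind with additive error. Such an error says little about tiles near the MDL threshold, whose gain is only logarithmic in $V$.

Near-linear scans over multiscale families of rectangles are due to Arias-Castro et al. [4] and Walther [16]. Our windows, and the idea of refining the sides of a coarse rectangle separately, follow this line. The point of Proposition 3 is its worst-case guarantee, with a dependence on $\epsilon$ that matches the lower bound.

## 7 Discussion

Our bounds leave a gap for exact search when $N\le M<N^2$. On square data, the best combinatorial exponent lies conditionally between $11/4$ and $3$. The gap comes from the term $m^3s^4/V$ in Lemma 1. When a tile covers a noticeable part of the data, the density of its complement shifts, and the tiles in our family no longer tie. We do not know whether another profile avoids this, or whether an algorithm can exploit it.

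We do not rule out faster algebraic algorithms, although Proposition 4 applies to them too. Taking $N=M=4n$ shows that any $O(N^\tau)$ algorithm for Problem 1 on square data, with $\tau\ge2$, detects triangles in $\tilde O(n^{\tau+1/4})$ time. A linear-time algorithm would thus reach the exponent $9/4$, which has only recently been announced for matrix multiplication [12].

The lower bounds concern the first step of Stijl, and so they hold with or without overlapping tiles. Proposition 3 applies to any parent tile none of whose cells is covered by an earlier tile in the post-order. We have not proved it for partly covered parents. Finally, the reduction is asymptotic, and it says nothing about running times on datasets of practical size.

## 8 Conclusion

We reduced triangle detection to deciding whether any tile compresses a binary dataset. Under the BMM hypothesis, FindTile is essentially optimal among combinatorial algorithms when $M=N^\mu$ with $\mu\ge2$, and its exponent is within $1/4$ of optimal on square data. A relative error $\epsilon$ lowers the cost of finding a subtile of the root to $\tilde O(NM/\epsilon)$. This is conditionally optimal for combinatorial algorithms in the range of Proposition 2. The main open question is the exact exponent for square data.

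## A Proofs

*Proof (of Lemma 1).* (a) Let $f_\pm=(\sigma\pm\alpha)/4$ and $A_0=4\sqrt{x_1x_2y_1y_2}$. The numbers $4x_1y_1$, $4x_2y_2$, $4x_1y_2$ and $4x_2y_1$ equal $A_0e^{s}$, $A_0e^{-s}$, $A_0e^{t}$ and $A_0e^{-t}$. Hence $|R|=A_0(\cosh s+\cosh t)/2$, and

$$\Psi[R]=f_+(A_0e^s)+f_+(A_0e^{-s})+f_-(A_0e^t)+f_-(A_0e^{-t}).$$

Expand $\sigma(A)=\sum_{j\ge0}c_jV^{-j}A^{j+1/2}$, where $c_0=1$ and $c_1=-1/2$. Differentiation shows that $Af_+'(A)=\sigma(A)/4$, and we have $f_-=\sigma/2-f_+$. So a term $A^\nu$ of $\sigma$ appears in $f_+$ with the factor $\frac1{4\nu}$, and in $f_-$ with the factor $\frac12-\frac1{4\nu}$. With $\eta=A_0/V$ we obtain

$$\sigma(|R|)-\Psi[R]=\sqrt{A_0}\;\Gamma(\eta,s,t),\qquad\Gamma(\eta,s,t)=\sum_{j\ge0}c_j\eta^j\,\Gamma_{j+1/2}(s,t),$$

where

$$\Gamma_\nu(s,t)=\Bigl(\frac{\cosh s+\cosh t}2\Bigr)^\nu-\frac{\cosh\nu s}{2\nu}-\Bigl(1-\frac1{2\nu}\Bigr)\cosh\nu t .$$

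The series converges uniformly in a complex neighbourhood of the origin. So $\Gamma$ is analytic there, and it is even in $s$ and in $t$. For each fixed $\nu$, Taylor expansion gives

$$\Gamma_\nu(s,t)=\frac{\nu(1-\nu)}2\,t^2-\frac{\nu(\nu-1)(2\nu-1)}{96}\,s^4+O(t^4+s^2t^2+s^6).$$

Moreover, $\Gamma_{1/2}(s,0)=\cosh(s/2)-\cosh(s/2)=0$ identically. Thus the power series of $\Gamma(\eta,s,0)$ is divisible by $\eta s^4$, and the coefficient of $\eta s^4$, which comes from $j=1$, is $1/128$. The power series of $\Gamma(\eta,s,t)-\Gamma(\eta,s,0)$ is divisible by $t^2$, and the coefficient of $t^2$, which comes from $j=0$, is $1/8$. Since $\eta,s,t=o(1)$,

$$\Gamma=\bigl(\tfrac18+o(1)\bigr)t^2+\bigl(\tfrac1{128}+o(1)\bigr)\eta s^4 .$$

Substituting $A_0=(4+o(1))m^2$ proves the claim.

(b) We have $\Psi=0$ on the axes. On each of the four squares $\pm[m/2,2m]\times\pm[m/2,2m]$ we have $4|xy|=o(V)$. There $\Psi=O(m)$, its first derivatives are $O(1)$, and its mixed derivative is $O(1/m)$.

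Treat the two coordinates in turn. If $x$ and $x'$ lie in the same one of the three sets $\{0\}$, $[m/2,2m]$ and $-[m/2,2m]$, apply the mean value theorem. Otherwise $|x-x'|\ge m/2$, and we bound the two terms separately. In either case, taking the difference multiplies the bound $O(m)$ by $O(|x-x'|/m)$. The same applies to $y$ and $y'$. ∎

*Proof (of Lemma 3).* Let $Z(x,y)=xy/2+F(x,y)$, and split the rows into bands $(4i,4i+4]$. The part $R$ of a band that lies in one column is contained in a grid cell, so $1\le Z[R]\le3$. The integer $\lfloor Z\rfloor[R]$ differs from $Z[R]$ by less than $2$, and therefore belongs to $\{0,\dots,4\}$. We place this many ones in $R$. Going from left to right, we deal the ones of a band to its four rows cyclically, starting with the first row.

The tile $(0,4i]\times(0,y]$ then contains exactly $\lfloor Z(4i,y)\rfloor$ ones. In particular, the dataset contains $V/2$ ones.

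If the first $y$ columns of a band contain $k$ ones, then between $jk/4$ and $jk/4+1$ of these lie in its first $j$ rows. As $Z$ is affine in $x$ across a band, the number of ones in $(0,x]\times(0,y]$ is within $1$ of $Z(x,y)$ for all integers $x$ and $y$. Hence $|S-F|\le1$ at all integer points, and the lemma follows. ∎

*Proof (of Lemma 6).* For $z\ge-1$ we have $\chi(z)=\Theta(|z|\ln(1+|z|))$. As $\rho\le1/2$, the smallest expected count in (1) is $\rho B(R)$. Hence

$$g(R)=\Theta\Bigl(|\Delta(R)|\,\ln\Bigl(1+\frac{|\Delta(R)|}{\rho B(R)}\Bigr)\Bigr).$$

Let $|R|\le B^*$, so that $B(R)=|R|$, and put $x=|\Delta(R)|$. Since $g(R)\le g(R^*)$, there is an absolute constant $C_0$ such that

$$x\ln\Bigl(1+\frac x{\rho|R|}\Bigr)\le C_0H\ln\Bigl(1+\frac H{\rho B^*}\Bigr).$$

If $x\ge H$, then the logarithm on the left is at least the one on the right, and $x\le C_0H$. This proves the first claim.

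For the second claim, assume that $x\ge H/K$, and put $y=KH/(\rho B^*)\le1$. Then $x/(\rho|R|)\ge y$, so the left side is at least $xy/2$. The right side is at most $C_0Hy/K$. Thus $x\le2C_0H/K$. ∎

*Proof (of Lemma 7).* We compare the four terms of (1) separately. Each expected count of $R$ is positive and at most $1+\delta$ times that of $R^*$. The expression $E\chi(x/E)$ is non-increasing in $E$, by convexity (see [6, Section 2.7]), and it is non-decreasing in $|x|$ for a fixed sign of $x$. So if a term of $g(R^*)$ is $E\chi(z)$, then the corresponding term of $g(R)$ is at least

$$(1+\delta)\,E\,\chi\Bigl(\frac{1-\delta}{1+\delta}\,z\Bigr)\ge E\,\chi\bigl((1-2\delta)z\bigr).$$

It remains to bound $\chi(z)-\chi((1-2\delta)z)$. For $z\ge-1/2$, convexity bounds it by $2\delta z\ln(1+z)=O(\delta\chi(z))$. For $-1\le z<-1/2$, it is at most $\int_0^{2\delta}\ln(1/x)\,dx=O(\delta\log(1/\delta))$, while $\chi(z)\ge\chi(-1/2)>0$. In both cases the term loses at most a fraction $O(\delta\log(1/\delta))$ of its value. ∎
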